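\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.9in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{On the optimality of the Bramble--Pasciak conjugate gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The method of Bramble and Pasciak (Math.~Comp., 1988) solves a symmetric saddle point system with positive definite leading block $A$ by combining a preconditioner for $A$ with one for the Schur complement. Many other methods can be assembled from the same two preconditioners. We ask whether any of them is faster in the worst case, when the two relative condition numbers are bounded by $\kappa_A>1$ and $\kappa_S\ge1$. We admit every deterministic method that builds its iterates from preconditioned block residuals and accesses the constraint matrix only through products. Its coefficients, and the order in which it applies the preconditioners, may be chosen adaptively. We prove that in exact arithmetic the best convergence factor per application of the first preconditioner is the positive root of
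\[
\rho^2-\rho_S(1-\rho_A)\rho-\rho_A=0,
\]
where $\rho_A$ and $\rho_S$ are the conjugate gradient factors for $\kappa_A$ and $\kappa_S$. The original Bramble--Pasciak method attains this factor when it is suitably scaled using the spectral bounds. With $q$ inner Chebyshev steps it is also optimal when the preconditioners are applied in the integer ratio $q:1$. If $\kappa_A,\kappa_S>1$, then the variants BP$^+$ and BP$^-$ and block-diagonal preconditioning are strictly slower in the worst case, for each fixed scaling.
\end{abstract}

\section{Introduction}

This paper concerns the iterative solution of the saddle point system
\begin{equation}\label{eq:system}
\cS\begin{bmatrix}x\\y\end{bmatrix}=b,\qquad
\cS=\begin{bmatrix}A&B^T\\B&-C\end{bmatrix},\qquad
b=\begin{bmatrix}f\\g\end{bmatrix}.
\end{equation}
Here $A\in\R^{n\times n}$ and $C\in\R^{m\times m}$ are symmetric with $A\succ0$ and $C\succeq0$, and $B\in\R^{m\times n}$ has rank $m\le n$. We write $S=C+BA^{-1}B^T$ for the Schur complement.

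In many applications one has symmetric positive definite preconditioners $A_0$ and $S_0$ that are spectrally equivalent to $A$ and $S$. For the Stokes equations these are typically a multigrid cycle and the pressure mass matrix. After multiplying them by scalars, we can write the two equivalences as
\begin{equation}\label{eq:class}
A_0\preceq A\preceq\kappa_AA_0,\qquad
\nu^{-1}S_0\preceq S\preceq\nu S_0,\qquad\text{where }\nu=\sqrt{\kappa_S}.
\end{equation}
For separate systems with $A$ and with $S$, the conjugate gradient (CG) method then has the convergence factors
\[
\rho_A=\frac{\sqrt{\kappa_A}-1}{\sqrt{\kappa_A}+1}
\qquad\text{and}\qquad
\rho_S=\frac{\nu-1}{\nu+1}.
\]

There are many ways to turn $A_0$ and $S_0$ into a solver for \eqref{eq:system}. One is a Krylov subspace method with a preconditioner
\begin{equation}\label{eq:P}
\cP_{\alpha,\beta}=\begin{bmatrix}A_0&0\\ \alpha B&\beta S_0\end{bmatrix},\qquad\beta\ne0.
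\end{equation}
The choice $(\alpha,\beta)=(1,-1)$ is the method of Bramble and Pasciak (BP) \cite{BP}, which allows CG in a non-standard inner product when $A_0\prec A$. The choices $(-1,1)$, $(1,1)$ and $(0,1)$ give the BP$^+$ method of Stoll and Wathen \cite{SW}, the BP$^-$ method, and block-diagonal preconditioning. Outside this family there are symmetric block factorizations, which apply $A_0^{-1}$ twice per step \cite{BWY,SZ}, and Uzawa methods with inner iterations \cite{EG}.

Greif, Liesen and Ramme \cite{GLR} recently compared the members of \eqref{eq:P}. In the experiment that included the original BP method, it was the fastest. They also suggest that parameters beyond the three basic variants are usually unnecessary. Their comparison raises a question that is not tied to a parameterized family:
\begin{quote}
\emph{Given only \eqref{eq:class}, how fast can a method built from $A_0$ and $S_0$ be, and which method is the fastest?}
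\end{quote}

We answer this question for the worst-case convergence factor in exact arithmetic. The competing methods are deterministic, form linear combinations of preconditioned block residuals, and access $B$ only through products. They may be nonstationary, nonlinear and nested, and they may store all earlier vectors. Assume $\kappa_A>1$ and $\kappa_S\ge1$, and for $q>0$ let $\rho_q\in(0,1)$ be the positive root of
\begin{equation}\label{eq:rho}
\rho^2-\rho_S(1-\rho_A^q)\,\rho-\rho_A^q=0 .
\end{equation}
We show that the best factor per application of $A_0^{-1}$ is exactly $\rho_1$, even if all other operations are free, and that a scaled BP method attains it. If $q$ is an integer and $q$ applications of $A_0^{-1}$ are allowed per application of $S_0^{-1}$, then the best factor per application of $S_0^{-1}$ is $\rho_q$. It is attained by BP with $q$ inner Chebyshev steps. For $\kappa_S>1$, no fixed preconditioner \eqref{eq:P} with $\beta>0$ attains $\rho_1$.

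The upper bounds rest on eigenvalue estimates of a known type; see Zulehner \cite{Zul} and Notay \cite{Not}. Parameters have also been optimized within particular families of methods; see, e.g., \cite{BC}. Our main contribution is the matching lower bound. For a single positive definite system the corresponding result is the optimality of the CG factor, see Nemirovsky \cite{Nem}, and recent work treats general systems and randomized algorithms \cite{DEM}. The closest results we know for two blocks come from optimization under linear constraints \cite{Sca,SCKR,KB,LG}. They determine the complexity up to constant factors, in terms of the condition numbers of $A$ and $BB^T$. Constant factors in the iteration count, however, are what a choice between the methods above is about. Moreover, the usual proofs bound the degree of the polynomials that a method can form, and the degree does not distinguish one solve with $A$ from two independent solves. We bound the degree of a determinant instead, and we construct $B$ while the method runs. Building a problem in response to an algorithm is the resisting oracle idea of Nemirovsky and Yudin \cite{NY}.

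In Section~\ref{sec:methods} we define the class of methods and state the main result. Section~\ref{sec:upper} analyzes the scaled BP method, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:indef} treats the indefinite variants. Examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Block iterative methods}\label{sec:methods}

Throughout, $\kappa_A>1$ and $\kappa_S\ge1$ are fixed. Let $\cC$ be the class of all problems \eqref{eq:system} with $b\ne0$, of any size, together with preconditioners that satisfy \eqref{eq:class}.

\begin{definition}\label{def:method}
A \emph{block iterative method} maintains subspaces $X\subseteq\R^n$ and $Y\subseteq\R^m$, which are initially $\{0\}$. In each step it chooses $x\in X$, $y\in Y$ and $\xi\in\R$, and it performs one of two operations:
\begin{align*}
\text{$A$-step:}\quad&X\leftarrow X+\spn\{A_0^{-1}(\xi f-Ax-B^Ty)\},\\
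\text{$S$-step:}\quad&Y\leftarrow Y+\spn\{S_0^{-1}(\xi g-Bx+Cy)\}.
\end{align*}
After finitely many steps it returns a vector $z\in X\times Y$. Each decision may be an arbitrary deterministic function of $A,C,A_0,S_0,f,g$, of the products $Bx$ formed in earlier $S$-steps, and of the products $B^Ty$ for all $y$ in the current space $Y$.
\end{definition}

For $z=(x,y)\in X\times Y$, the vector $\cP_{\alpha,\beta}^{-1}(\xi b-\cS z)$ has the blocks
\[
x'=A_0^{-1}(\xi f-Ax-B^Ty),\qquad
y'=\beta^{-1}S_0^{-1}\bigl(\xi g-B(x+\alpha x')+Cy\bigr).
\]
It therefore costs one $A$-step and one $S$-step. Thus Definition~\ref{def:method} covers CG, MINRES and GMRES with the preconditioners \eqref{eq:P} and zero initial vector. The parameters $\alpha,\beta$ and the scalings of $A_0,S_0$ may change from step to step. The definition also covers symmetric block factorizations and inner iterations with adaptive stopping criteria.

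We write $\|v\|_M^2=v^TMv$ and measure a residual $r=b-\cS z$ with blocks $r_1,r_2$ by
\[
\|r\|_*^2=\|r_1\|_{A^{-1}}^2+\|r_2\|_{S_0^{-1}}^2 .
\]
By \eqref{eq:class}, replacing $A$ with $A_0$ or $S_0$ with $S$ in this norm only affects constants. For $k\ge1$ and $1\le l\le\infty$, let
\[
\varepsilon(k,l)=\inf_{\text{methods}}\ \sup_{\cC}\ \frac{\|b-\cS z\|_*}{\|b\|_*},
\]
where the infimum is over all block iterative methods that use at most $k$ $A$-steps and at most $l$ $S$-steps on every problem in $\cC$.

\begin{theorem}\label{thm:main}
Let $\kappa_A>1$ and $\kappa_S\ge1$, and let $\rho_q$ be given by \eqref{eq:rho}. For each integer $q\ge1$ there is a constant $c_q$, depending only on $\kappa_A$, $\kappa_S$ and $q$, such that for all integers $k,l\ge1$,
\begin{align}
\frac{\rho_1^{\,k}}{\sqrt{1+\nu}}&\le\varepsilon(k,\infty)\le\varepsilon(k,k)\le c_1\sqrt{k}\,\rho_1^{\,k},\label{eq:main1}\\
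\frac{\rho_q^{\,l+1}}{\sqrt{1+\nu}}&\le\varepsilon(ql,l)\le c_q\sqrt{l}\,\rho_q^{\,l}.\label{eq:main2}
\end{align}
The upper bounds hold for the BP conjugate gradient method with $q$ inner Chebyshev steps, scaled as in \eqref{eq:Ahat} below.
\end{theorem}

The upper bounds are Theorem~\ref{thm:upper}, and the lower bounds follow from Theorem~\ref{thm:lower}.

\section{Spectral analysis of the scaled Bramble--Pasciak method}\label{sec:upper}

Suppose that $A_0\prec A$, and let $\cH=\diag(A-A_0,S_0)$. The BP method is based on the identity
\begin{equation}\label{eq:factor}
\cH\cP_{1,-1}^{-1}\cS=
\begin{bmatrix}I&0\\BA^{-1}&I\end{bmatrix}
\begin{bmatrix}AA_0^{-1}A-A&0\\0&S\end{bmatrix}
\begin{bmatrix}I&A^{-1}B^T\\0&I\end{bmatrix};
\end{equation}
see \cite{BP} and \cite[Section~1]{GLR}. It shows that $\cP_{1,-1}^{-1}\cS$ is selfadjoint and positive definite in the $\cH$-inner product. Eigenvalue bounds like the following can be found in \cite{Zul,Not}. We include the proof because we need the exact constants.

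\begin{lemma}\label{lem:eig}
Let $A_0\prec A\preceq KA_0$ and $\nu^{-1}S_0\preceq S\preceq\nu S_0$, and let $t$ be the larger root of
\begin{equation}\label{eq:t}
t^2-\sqrt K(1+\nu)\,t+\nu=0 .
\end{equation}
Then the eigenvalues of $\cP_{1,-1}^{-1}\cS$ lie in $[\sqrt K/t,\sqrt K\,t]$. The corresponding CG factor $\rho=(t-1)/(t+1)$ is the positive root of
\begin{equation}\label{eq:rhotau}
\rho^2-\rho_S(1-\tau)\rho-\tau=0,\qquad\text{where }\tau=\frac{\sqrt K-1}{\sqrt K+1}.
\end{equation}
\end{lemma}

\begin{proof}
The number $\lambda_+=\sqrt K\,t$ is the larger root of $\chi_+(\lambda)=\lambda^2-K(1+\nu)\lambda+K\nu$. The substitution $\lambda\mapsto K/\lambda$ shows that $\lambda_-=\sqrt K/t$ is the smaller root of $\chi_-(\lambda)=\lambda^2-K(1+\nu^{-1})\lambda+K\nu^{-1}$. Since $\chi_+(K)=K\nu(1-K)<0$, we have $[1,K]\subset[\lambda_-,\lambda_+]$.

Let $\lambda>0$ be an eigenvalue outside $[1,K]$ with eigenvector $(x,y)$. Then $x=-(A-\lambda A_0)^{-1}B^Ty$, so $y\ne0$, and the second block row gives
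\[
\lambda\,y^TS_0y=y^TCy+(1-\lambda)\,y^TB(A-\lambda A_0)^{-1}B^Ty .
\]
The eigenvalues of $(1-\lambda)(A-\lambda A_0)^{-1}A$ have the form $\psi(a)=(1-\lambda)a/(a-\lambda)$ with $a\in[1,K]$, and $\psi(1)=1$. If $\lambda<1$, then $\psi$ is positive and decreasing on $[1,K]$. Hence $\lambda\,y^TS_0y\ge\psi(K)\,y^TSy$ and $\lambda\ge\psi(K)/\nu$, which means $\chi_-(\lambda)\le0$. If $\lambda>K$, then $\psi$ is increasing, and we obtain $\lambda\le\nu\psi(K)$, which means $\chi_+(\lambda)\le0$. This proves the inclusion.

Finally, \eqref{eq:t} yields
\[
\rho\,\frac{\rho-\rho_S}{1-\rho_S\rho}
=\frac{(t-1)(t-\nu)}{(t+1)(t+\nu)}
=\frac{t^2+\nu-(1+\nu)t}{t^2+\nu+(1+\nu)t}=\tau,
\]
which is \eqref{eq:rhotau}.
\end{proof}

Let $T_q$ denote the Chebyshev polynomial of degree $q$, evaluated at $(\kappa_A+1-2\lambda)/(\kappa_A-1)$ and regarded as a polynomial in $\lambda$. Thus $|T_q|\le1$ on $[1,\kappa_A]$ and $T_q(0)=\frac12(\rho_A^{-q}+\rho_A^q)$. For a budget of $l$ $S$-steps we define
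\begin{equation}\label{eq:Ahat}
\widehat A_0^{-1}=\Bigl(1+\frac1l\Bigr)\varphi(A_0^{-1}A)\,A^{-1},
\qquad
\varphi(\lambda)=\frac{T_q(0)-T_q(\lambda)}{T_q(0)-1}.
\end{equation}
This matrix is symmetric. Since $\varphi(0)=0$, applying it takes $q$ $A$-steps and no solve with $A$. For $q=1$ we simply have $\widehat A_0=\frac{l}{l+1}A_0$.

\begin{theorem}\label{thm:upper}
For a problem in $\cC$, let $z$ be the result of $l-1$ iterations of the BP conjugate gradient method with the blocks $\widehat A_0$ and $S_0$ and zero initial vector. This takes at most $ql$ $A$-steps and $l$ $S$-steps, and
\[
\|b-\cS z\|_*\le c_q\sqrt l\,\rho_q^{\,l}\,\|b\|_* ,
\]
where $c_q$ depends only on $\kappa_A$, $\kappa_S$ and $q$.
\end{theorem}

\begin{proof}
The iteration applies the block preconditioner at most $l$ times, which gives the step count. The polynomial $\varphi$ maps $[1,\kappa_A]$ into $[1,K_q]$, where
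\[
K_q=\frac{T_q(0)+1}{T_q(0)-1}=\Bigl(\frac{1+\rho_A^q}{1-\rho_A^q}\Bigr)^2 .
\]
Hence Lemma~\ref{lem:eig} applies to $\widehat A_0$ with $K=(1+1/l)K_q$. The root $\rho$ of \eqref{eq:rhotau} is a smooth function of $K>1$ and equals $\rho_q>0$ at $K=K_q$. Therefore $\rho\le\rho_q(1+c/l)$, where $c$ denotes constants that depend only on $\kappa_A,\kappa_S,q$. By the classical CG bound, the energy norm of the error is multiplied by at most $2\rho^{l-1}\le c\rho_q^{\,l}$.

By \eqref{eq:factor}, the squared energy norm of an error with residual $r$ is
\[
r_1^T(\widehat A_0^{-1}-A^{-1})r_1+\|r_2-BA^{-1}r_1\|_{S^{-1}}^2 .
\]
We have $l^{-1}A^{-1}\preceq\widehat A_0^{-1}-A^{-1}\preceq2K_qA^{-1}$ and $\|BA^{-1}r_1\|_{S^{-1}}\le\|r_1\|_{A^{-1}}$. Thus this expression lies between $\|r\|_*^2/(cl)$ and $c\|r\|_*^2$, and the claim follows.
\end{proof}

\section{Lower bounds}\label{sec:lower}

The hard problems have $A=I$ and $C=0$, and we write $G=A_0^{-1}$. We choose $B$ so that products with $B$ and $B^T$ never leave the space $X+\spn\{g\}$. A method can then only apply $G$ to $f$, to $g$, and to what it has already computed. Approximating $f$ reduces the first block of the residual, and approximating $g$ reduces the second. We first show that these two tasks must share the $A$-steps. We then show that a suitable $B$ slows down the second task. Distances and norms without a subscript are Euclidean.

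\subsection{Two right-hand sides}

The weights in the following proof are those of Greenbaum's worst-case example for CG \cite{Gre}.

\begin{lemma}\label{lem:two}
For each $k\ge1$ there are a symmetric matrix $G$ of order $2k+2$ with $I\preceq G\preceq\kappa_AI$, and orthonormal vectors $f,g$, with the following property. If $X_0=\{0\}$ and
\[
X_i=X_{i-1}+\spn\{Gv_i\}\quad\text{with}\quad v_i\in X_{i-1}+\spn\{f,g\},\qquad i=1,\dots,k,
\]
then
\begin{equation}\label{eq:volume}
\dist(g,X_k)\cdot\dist\bigl(f,X_k+\spn\{g\}\bigr)\ge\rho_A^k .
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda_0<\dots<\lambda_k$ be the points of $[1,\kappa_A]$ at which $|T_k|=1$, and let $L_0,\dots,L_k$ be their Lagrange polynomials. The numbers $L_i(0)$ alternate in sign, so interpolating $T_k$ gives $\sum_i|L_i(0)|=T_k(0)\le\rho_A^{-k}$. Put $\omega_i=|L_i(0)|/T_k(0)$. For a vector polynomial $p\in\R[\lambda]^2$ define
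\[
[p]=\bigl(\sqrt{\omega_i}\,p(\lambda_i)\bigr)_{i=0}^k\in\R^{2k+2}.
\]
Let $G=\diag(\lambda_0I_2,\dots,\lambda_kI_2)$, so that $G[p]=[\lambda p]$. Let $f=[e_1]$ and $g=[e_2]$, where $e_1,e_2$ are the unit vectors of $\R^2$.

Set $Z_0=\R^2$. Inductively, choose $p_i\in Z_{i-1}$ with $[p_i]=v_i$, and set $Z_i=Z_{i-1}+\spn\{\lambda p_i\}$. Then $X_i$ is spanned by $[\lambda p_1],\dots,[\lambda p_i]$. We claim that
\[
\deg\det(p,\tilde p)\le i\qquad\text{for all }p,\tilde p\in Z_i .
\]
This is clear for $i=0$. For $p,\tilde p\in Z_{i-1}$ and $c,\tilde c\in\R$ we have
\[
\det(p+c\lambda p_i,\ \tilde p+\tilde c\lambda p_i)
=\det(p,\tilde p)+\lambda\bigl(\tilde c\det(p,p_i)+c\det(p_i,\tilde p)\bigr),
\]
because $\det(p_i,p_i)=0$. The claim follows by induction.

The two distances in \eqref{eq:volume} equal $\|[\tilde p]\|$ and $\|[p]\|$ for some $p,\tilde p\in Z_k$ with $\tilde p(0)=e_2$ and $p(0)\in e_1+\spn\{e_2\}$. The polynomial $D=\det(p,\tilde p)$ has degree at most $k$ and satisfies $D(0)=1$. Using $|D(\lambda_i)|\le\|p(\lambda_i)\|\,\|\tilde p(\lambda_i)\|$ and the Cauchy--Schwarz inequality, we get
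\[
1=\sum_{i=0}^kL_i(0)D(\lambda_i)\le T_k(0)\sum_{i=0}^k\omega_i|D(\lambda_i)|\le\rho_A^{-k}\,\|[p]\|\,\|[\tilde p]\| .\qedhere
\]
\end{proof}

\subsection{Construction of the constraint matrix}

Let $g$ be a unit vector, and let $u_1,\dots,u_j$ be orthonormal vectors whose span $U_j$ does not contain $g$. Put $\widehat U_j=U_j+\spn\{g\}$. Let $g,w_1,\dots,w_j$ be the orthonormal basis of $\widehat U_j$ obtained by the Gram--Schmidt process from $g,u_1,\dots,u_j$, and define
\begin{equation}\label{eq:B}
B_j=I+\rho_S\sum_{i=1}^jw_iu_i^T .
\end{equation}
We will also use the function
\[
\mu(\gamma)=\frac{\gamma+\rho_S}{1+\rho_S\gamma},
\]
which is increasing for $\gamma\ge0$ and satisfies $\mu(1)=1$. In terms of $\mu$, equation \eqref{eq:rho} reads
\begin{equation}\label{eq:fixed}
\rho_q=\mu(\rho_A^q/\rho_q).
\end{equation}

\begin{lemma}\label{lem:B}
The matrix $B_j$ has the following properties.
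\begin{enumerate}
\item[(i)] Its singular values lie in $[1-\rho_S,1+\rho_S]$.
\item[(ii)] If $i\le j$, $x\in U_i$ and $y\in\widehat U_i$, then $B_jx=B_ix\in\widehat U_i$ and $B_j^Ty=B_i^Ty\in\widehat U_i$.
\item[(iii)] If $\delta=\dist(g,U_j)$ and $d\ge\max\{j,1\}$ is an integer, then
\[
\dist(g,B_jU_j)\ge\sqrt{1-\rho_S^2}\;\mu(\delta^{1/d})^d .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The sum in \eqref{eq:B} has norm at most one, which gives (i). For $i'>i$ we have $u_{i'}\perp U_i$ and $w_{i'}\perp\widehat U_i$, which gives (ii).

Assertion (iii) is trivial for $j=0$. Otherwise let $U=[u_1,\dots,u_j]$ and $W=[w_1,\dots,w_j]$. The Gram--Schmidt process gives
\[
U=gh^T+WR,\qquad hh^T+R^TR=I,
\]
where $h=U^Tg$ and $R$ is upper triangular with diagonal entries $\gamma_1,\dots,\gamma_j\in(0,1]$. For $\theta\in[0,1)$ put $F=R+\theta I$ and $\eta=\|F^{-T}h\|^2$. Then $(I+\theta WU^T)U=gh^T+WF$. The squared distance of $g$ from the range of this matrix is
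\begin{equation}\label{eq:dist}
\min_{c\in\R^j}\ \bigl\{(1-h^Tc)^2+\|Fc\|^2\bigr\}=\frac1{1+\eta}.
\end{equation}
From $hh^T=I-R^TR$ we obtain
\[
(I+\theta R)^T(I+\theta R)=F^TF+(1-\theta^2)hh^T ,
\]
and taking determinants yields
\begin{equation}\label{eq:det}
\prod_{i=1}^j\Bigl(\frac{1+\theta\gamma_i}{\gamma_i+\theta}\Bigr)^2=1+(1-\theta^2)\eta\ \ge\ (1-\theta^2)(1+\eta).
\end{equation}
For $\theta=0$, \eqref{eq:dist} and \eqref{eq:det} show that $\delta=\prod_i\gamma_i$. For $\theta=\rho_S$ they show that
\[
\dist(g,B_jU_j)\ge\sqrt{1-\rho_S^2}\ \prod_{i=1}^j\mu(\gamma_i).
\]
Set $\gamma_i=1$ for $j<i\le d$, which changes neither product. The derivative
\begin{equation}\label{eq:convex}
\frac{\mathrm{d}\log\mu(\gamma)}{\mathrm{d}\log\gamma}=\frac{1-\rho_S^2}{1+\rho_S^2+\rho_S(\gamma+\gamma^{-1})}
\end{equation}
is nondecreasing on $(0,1]$. Hence $\log\mu$ is a convex function of $\log\gamma$ there, and Jensen's inequality gives $\prod_{i=1}^d\mu(\gamma_i)\ge\mu(\delta^{1/d})^d$.
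\end{proof}

\subsection{The general lower bound}

\begin{theorem}\label{thm:lower}
Let $k\ge1$ and $1\le l\le\infty$, and put $d=\min\{k,l+1\}$. For every block iterative method with at most $k$ $A$-steps and at most $l$ $S$-steps, there is a problem in $\cC$ with $C=0$ and $n=m=2k+2$ on which its result $z$ satisfies
\[
\|b-\cS z\|_*\ge\frac{\rho_{k/d}^{\,d}}{\sqrt{1+\nu}}\,\|b\|_* .
\]
\end{theorem}

\begin{proof}
Take $G,f,g$ from Lemma~\ref{lem:two}, and set
\[
A=I,\qquad A_0=G^{-1},\qquad C=0,\qquad S_0=(1-\rho_S^2)I .
\]
By Lemma~\ref{lem:B}(i) and $\nu=(1+\rho_S)/(1-\rho_S)$, every matrix $B$ of the form \eqref{eq:B} completes these data to a problem in $\cC$. Moreover,
\begin{equation}\label{eq:normb}
\|b\|_*^2=1+\frac1{1-\rho_S^2}\le1+\nu .
\end{equation}

We start the method with $j=0$ and $B_0=I$, and we answer its requests for products using the current matrix $B_j$. When it requests an $S$-step with a vector $x\notin U_j$, we first orthonormalize $x$ against $U_j$, call the result $u_{j+1}$, and increase $j$. We claim that the following holds at all times:
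\begin{enumerate}
\item[(a)] $U_j\subseteq X$ and $Y\subseteq\widehat U_j$.
\item[(b)] All answers given so far are correct for $B=B_j$.
\item[(c)] $X$ has the form $X_k$ of Lemma~\ref{lem:two}, with $v_i=0$ for the unused $A$-steps.
\end{enumerate}
This is true initially. Suppose it is true before some step. By (b), the run so far is a run on a problem in $\cC$, so the next step respects the budget. By (c) and \eqref{eq:volume} we have $g\notin X$. Hence $B_{j+1}$ is well defined whenever a vector $u_{j+1}\in X$ is appended, and Lemma~\ref{lem:B}(ii) shows that (b) is preserved. An $S$-step adds to $Y$ a multiple of $\xi g-B_jx$ with $x\in U_j$. This vector lies in $\widehat U_j$, so (a) is preserved. An $A$-step applies $G$ to $\xi f-x-B_j^Ty$, where $B_j^Ty\in\widehat U_j\subseteq X+\spn\{g\}$. So (c) is preserved as well.

Since $j\le\dim X\le k$, the matrix $B_j$ is eventually constant, and the method stops. Let $z=(x,y)$ be its result. If $x\notin U_j$, we append one more vector as above. We now fix $B=B_j$. The method is deterministic and all answers are correct for this $B$, so it returns $z$ on this problem. Each $S$-step increased $j$ by at most one, so $j\le d$.

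Let $\delta=\dist(g,U_j)\ge\dist(g,X)>0$. Since $x+B^Ty\in X+\spn\{g\}$, Lemma~\ref{lem:two} gives
\[
\|r_1\|_{A^{-1}}=\|f-x-B^Ty\|\ge\rho_A^k/\delta .
\]
Since $x\in U_j$, Lemma~\ref{lem:B}(iii) gives
\[
\|r_2\|_{S_0^{-1}}=\frac{\|g-Bx\|}{\sqrt{1-\rho_S^2}}\ge\mu(\delta^{1/d})^d .
\]
Put $\rho=\rho_{k/d}$. If $\delta\le\rho_A^k/\rho^d$, the first bound is at least $\rho^d$. Otherwise $\delta^{1/d}>\rho_A^{k/d}/\rho$, and by \eqref{eq:fixed} the second bound is at least $\rho^d$. Together with \eqref{eq:normb} this proves the theorem.
\end{proof}

Taking $l=\infty$ gives the lower bound in \eqref{eq:main1}. A method with at most $ql$ $A$-steps also has at most $k=q(l+1)$ of them, and this choice of $k$ gives the lower bound in \eqref{eq:main2}. The proof of Theorem~\ref{thm:main} is complete.

\begin{remark}
If $n>m$ is required, as in \cite{GLR}, we append a zero column to $B$, a zero entry to $f$, and a unit diagonal entry to $A$ and $A_0$. The new component of every vector in $X$ is zero, so the proof is unchanged.
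\end{remark}

\subsection{A hard problem that does not depend on the method}

The problem in Theorem~\ref{thm:lower} depends on the method. If $A_0$ is sufficiently accurate, one problem serves for all methods. The factor $\rho_1$ then cannot be improved by choosing the coefficients randomly or with full knowledge of $B$.

\begin{theorem}\label{thm:fixed}
Let $1<\kappa_A\le1+\rho_S$. For each $k\ge1$ there is a problem in $\cC$ such that, after any sequence of steps containing at most $k$ $A$-steps, every $z\in X\times Y$ satisfies
\[
\|b-\cS z\|_*\ge\sqrt{\frac{1-\rho_1}{1+\nu}}\;\rho_1^{\,k+2}\,\|b\|_* .
\]
\end{theorem}

\begin{proof}
For $c=\cos\phi$ and $s=\sin\phi$, consider the problem with $n=2$, $m=1$ and
\[
A=I+(\kappa_A-1)\begin{bmatrix}c\\-s\end{bmatrix}\begin{bmatrix}c&-s\end{bmatrix},\qquad
B=\begin{bmatrix}c&\nu s\end{bmatrix},\qquad C=0,
\]
with $A_0=I$, $S_0=\nu/\kappa_A$, $f=0$ and $g=1$. Its Schur complement satisfies
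\begin{align*}
\kappa_AS(\phi)&=(c^2-\nu s^2)^2+\kappa_A(1+\nu)^2s^2c^2\\
&=c^2+\nu^2s^2+(\kappa_A-1)(1+\nu)^2s^2c^2 .
\end{align*}
Our assumption means that $(\kappa_A-1)(1+\nu)^2\le\nu^2-1$. So the second line lies in $[1,\nu^2]$ for real $\phi$, and the problem belongs to $\cC$. The first line shows that $S(\mathrm{i}\psi)=0$ when $\coth\psi$ is the larger root of \eqref{eq:t} with $K=\kappa_A$. For this $\psi$ we have $e^{-2\psi}=\rho_1$.

Let $D=2k+4$, and take the direct sum of these problems over $2D+1$ equispaced angles in $[0,2\pi)$. By induction, after $i$ $A$-steps the vectors in $X$ and $Y$ are samples of trigonometric polynomials of degree at most $2i-1$ and $2i$, respectively. Thus $r_2-BA^{-1}r_1$ consists of the samples of
\[
p(\phi)=1+S(\phi)y(\phi)=\sum_{|j|\le D}p_je^{\mathrm{i}j\phi},\qquad\text{and}\quad p(\mathrm{i}\psi)=1 .
\]
The Cauchy--Schwarz inequality gives $\sum_j|p_j|^2\ge(1-\rho_1)\rho_1^{D}$. By the discrete Parseval identity,
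\[
(1-\rho_1)\rho_1^{D}\,\|b\|_*^2\le\|r_2-BA^{-1}r_1\|_{S_0^{-1}}^2
\le\bigl(\|r_2\|_{S_0^{-1}}+\sqrt\nu\,\|r_1\|_{A^{-1}}\bigr)^2\le(1+\nu)\|r\|_*^2 .\qedhere
\]
\end{proof}

\section{The indefinite variants}\label{sec:indef}

By Theorem~\ref{thm:main}, BP$^+$, BP$^-$ and block-diagonal preconditioning cannot beat the factor $\rho_1$. We now show that they do not attain it. Up to a scalar factor, each of these preconditioners, with any positive scalings of $A_0$ and $S_0$, has the form $\cP_{\alpha,\beta}$ with $\alpha\in\R$ and $\beta>0$.

We use basic properties of Green's functions and harmonic measure. We also use Vesentini's theorem, which states that the logarithm of the spectral radius of an analytic matrix function is subharmonic. See \cite{Ran} for both.

\begin{theorem}\label{thm:indef}
Let $\kappa_A,\kappa_S>1$, and let $\cP=\cP_{\alpha,\beta}$ with fixed $\alpha\in\R$ and $\beta>0$. There is a number $\tilde\rho>\rho_1$ with the following property. For each $k\ge1$, some problem in $\cC$ satisfies
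\[
\|b-\cS z\|_*\ge\tilde\rho^{\,k}\|b\|_*
\]
for all $z$ in the Krylov subspace $\mathcal K_k(\cP^{-1}\cS,\cP^{-1}b)$.
\end{theorem}

\begin{proof}
For $a\in[1,\kappa_A]$ and $s\in[\nu^{-1},\nu]$, the scalar blocks $A=a$, $B=\sqrt{as}$, $C=0$ and $A_0=S_0=1$ satisfy \eqref{eq:class}. The eigenvalues of $\cS\cP^{-1}$ solve
\begin{equation}\label{eq:char}
\frac{\beta\lambda^2}{as}-\frac{\beta\lambda}{s}+\alpha\lambda-1=0 .
\end{equation}
One root is negative and one is positive. As $(a,s)$ varies, they fill compact intervals $\Sigma_-\subset(-\infty,0)$ and $\Sigma_+\subset(0,\infty)$. Neither is a point, since for fixed $\lambda\ne0$ the left-hand side of \eqref{eq:char} depends on $a$. Let $\Omega$ be the complement of $\Sigma_-\cup\Sigma_+$ in the Riemann sphere. Let $\Gamma$ be its Green's function and $\omega$ its harmonic measure at $0$, and put $\tilde\rho=e^{-\Gamma(0,\infty)}$.

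Let $p$ be a real polynomial of degree at most $k$ with $p(0)=1$. Then $\log|p|-k\Gamma(\cdot,\infty)$ is subharmonic in $\Omega$, so $\int\log|p|\,d\omega\ge k\log\tilde\rho$. By Jensen's inequality, $\int p^2\,d\omega\ge\tilde\rho^{\,2k}$. By Carath\'eodory's theorem there are finitely many nodes $\lambda_i\in\Sigma_-\cup\Sigma_+$ and weights $\omega_i>0$ that reproduce the moments of $\omega$ up to degree $2k$. For each $i$ take a scalar problem with the eigenvalue $\lambda_i$, and as its right-hand side take a corresponding eigenvector $b_i$ of $\cS\cP^{-1}$ with $\|b_i\|_*^2=\omega_i$. The direct sum of these problems has $\|b\|_*=1$ and $\|p(\cS\cP^{-1})b\|_*\ge\tilde\rho^{\,k}$ for all $p$ as above. This is the asserted bound.

It remains to show that $\tilde\rho>\rho_1$. Define
\begin{gather*}
N(\zeta)=\zeta^2-\rho_S(1-\rho_A)\zeta-\rho_A,\\
L(\zeta)=\frac{(1-\rho_S\zeta)(1-\rho_S/\zeta)}{1-\rho_S^2},\qquad
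M(\zeta)=\frac{N(\zeta)N(1/\zeta)}{(1-\rho_S^2)(1+\rho_A)^2}.
\end{gather*}
The roots of $N$ are $\rho_1$ and $-\rho_A/\rho_1$. Their sum is positive, so the second has smaller modulus. For $|\zeta|=1$ we have $1/L\in[\nu^{-1},\nu]$ and
\[
\frac LM=(1+\rho_A)^2\,\Bigl|\zeta\,\frac{\zeta-\rho_S}{1-\rho_S\zeta}-\rho_A\Bigr|^{-2}\in[1,\kappa_A].
\]
Inserting $s=1/L$ and $a=L/M$ into \eqref{eq:char}, we see that for $\lambda\in\Omega$ the function
\[
F(\lambda,\zeta)=\beta\lambda^2M(\zeta)-\beta\lambda L(\zeta)+\alpha\lambda-1
\]
has no zero on $|\zeta|=1$. Near $\lambda=\infty$ we use $F/\lambda^2$ in place of $F$. Since $F(\lambda,\zeta)=F(\lambda,1/\zeta)$, its winding number on the unit circle is zero. Hence the polynomial $\zeta^2F(\lambda,\zeta)$ has exactly two roots $\zeta_1,\zeta_2$ in the open unit disk. Their sum and product are analytic in $\lambda\in\Omega$. Vesentini's theorem, applied to the companion matrix, shows that
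\[
v(\lambda)=\log\max\{|\zeta_1|,|\zeta_2|\}
\]
is a negative subharmonic function on $\Omega$. At $\lambda=\infty$ the two roots are those of $N$, so $v(\infty)=\log\rho_1$. As $\lambda\to0$, the roots satisfy $\zeta^2=O(|\lambda\zeta|+|\lambda|^2)$, so $v(\lambda)\le\log|\lambda|+O(1)$. The maximum principle now gives $v+\Gamma(\cdot,0)\le0$ on $\Omega$. At $\lambda=\infty$ this says that $\rho_1\le\tilde\rho$.

Suppose that equality holds. Then $v=-\Gamma(\cdot,0)$ on all of $\Omega$. Near $\infty$ the root $\zeta_1$ with $\zeta_1(\infty)=\rho_1$ is analytic and has the larger modulus. There it equals $\exp(-\Gamma(\cdot,0)-\mathrm{i}\Gamma^*)$, where $\Gamma^*$ is a harmonic conjugate of $\Gamma(\cdot,0)$. This function continues analytically along every path in $\Omega\setminus\{0\}$, and it remains a root of $F$. Continue it along a loop based at $\infty$ that separates $\Sigma_+$ from $\Sigma_-\cup\{0\}$. The period of $\Gamma^*$ on this loop is $\pm2\pi\omega(\Sigma_+)$, and $0<\omega(\Sigma_+)<1$. We arrive at a root of $N$ that has modulus $\rho_1$ and differs from $\rho_1$. There is no such root, so $\tilde\rho>\rho_1$.
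\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}
Let $\kappa_S=1$, so that $S_0$ is the exact Schur complement. Then \eqref{eq:rho} gives $\rho_1=\sqrt{\rho_A}$. Block Gaussian elimination uses two solves with $A$, one for the reduced right-hand side and one for the back substitution. Theorem~\ref{thm:main} shows that, asymptotically and in the worst case, no block iterative method needs fewer $A$-steps than these two solves.
\end{example}

\begin{example}
We have $\rho_1=(t-1)/(t+1)$, where $t$ is the larger root of \eqref{eq:t} with $K=\kappa_A$. Since $t\ge\nu$ and $t+\nu/t=\sqrt{\kappa_A}(1+\nu)$,
\[
\sqrt{\kappa_A}\,(1+\sqrt{\kappa_S})-1\le t\le\sqrt{\kappa_A}\,(1+\sqrt{\kappa_S}).
\]
The class $\cC$ is thus as hard as the class of positive definite systems with condition number $t^2\approx\kappa_A(1+\sqrt{\kappa_S})^2$.
\end{example}

\begin{example}
Let $\kappa_S>1$ and $q>1$. Then \eqref{eq:convex} is strictly increasing, so $\mu(\gamma^q)>\mu(\gamma)^q$ for $0<\gamma<1$. With $\gamma=\rho_A/\rho_1$ this reads $\mu(\rho_A^q/\rho_1^q)>\rho_1^q$, and \eqref{eq:fixed} yields $\rho_q>\rho_1^q$. Hence a method with two or more $A$-steps per $S$-step, such as a symmetric block factorization, has a strictly worse worst-case factor per $A$-step than the scaled BP method.

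The loss can be small, and it may pay off when $S_0^{-1}$ is expensive. Table~\ref{tab} evaluates \eqref{eq:rho} for $\kappa_A=\kappa_S=9$. Passing from $q=1$ to $q=2$ almost halves the number of $S$-steps and costs about five percent more $A$-steps.
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
$q$&$\rho_q$&$A$-steps per digit&$S$-steps per digit\\ \hline
1&0.843&13.5&13.5\\
2&0.722&14.1&7.1\\
3&0.635&15.2&5.1\\
4&0.577&16.8&4.2
\end{tabular}
\caption{Optimal asymptotic worst-case costs per decimal digit for $\kappa_A=\kappa_S=9$.}\label{tab}
\end{table}

\section{Concluding remarks}\label{sec:conclusion}

Under the spectral equivalences \eqref{eq:class}, the original BP method has the best worst-case convergence factor of all methods in Definition~\ref{def:method}. Variable parameters, long recurrences and adaptive inner iterations do not improve it. The optimal scaling is simple: the smallest eigenvalue of $A_0^{-1}A$ should lie just above one, and the extreme eigenvalues of $S_0^{-1}S$ should have product one. In this worst-case sense our results support the view in \cite{GLR} that further variants are not needed.

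The scaling requires spectral information. When this is not available, BP$^-$ keeps the practical advantage described in \cite{GLR}. Also, a worst-case result does not rank methods on a particular problem with clustered eigenvalues, and we have not considered rounding errors.

Two questions remain open. Theorem~\ref{thm:lower} covers all ratios of $A$-steps to $S$-steps, but we have not matched it for non-integer ratios greater than one. For $\kappa_S>1$ and $\kappa_A>1+\rho_S$, our hard problem depends on the method, and we do not know whether randomization can improve on $\rho_1$ in this range.

\end{document}
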